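# A Learnable Gradient Descent Type Algorithm with Nearly Optimal Arithmetic Complexity for Non-convex Non-smooth Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned reconstruction methods often minimize a smooth data term plus the $(2,1)$-norm of a nonlinear feature map. Zhang, Ye, Liu and Chen proved that their residual gradient descent finds an $\epsilon$-KKT point of this problem in $O(\epsilon^{-3})$ iterations, and accelerated methods lower the count to $O(\epsilon^{-5/2})$. We give a preconditioned algorithm that, under the same assumptions, needs $O(\epsilon^{-2})$ iterations and only $O(\epsilon^{-3/2})$ Jacobian evaluations and factorizations. When the feature map is a convolutional network on an image with $n$ pixels, it uses $O(\epsilon^{-2})$ gradient evaluations and $O(n\epsilon^{-2}\log(1/\epsilon))$ further arithmetic operations, all linear algebra included. The first count is optimal even for smooth problems, and the second is within a logarithm of the cost of reading that many gradients. On the same class, methods that only combine gradients and feature values need $\Omega(\epsilon^{-5/2})$ evaluations.

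## 1 Introduction

Many successful networks for image reconstruction are obtained by unrolling an optimization algorithm whose regularizer is trained from data. A trained regularizer is usually nonconvex, and it is nonsmooth if it promotes sparsity. Zhang, Ye, Liu and Chen [1] showed that convergence can still be guaranteed. Their algorithm, Res-GD, smooths the regularizer and checks each learned update against a gradient step. Its main theorem gives an $\epsilon$-KKT point in $O(\epsilon^{-3})$ iterations.

For a smooth objective, $O(\epsilon^{-2})$ gradient steps suffice. Each known way of approaching that cost for the nonsmooth problem has a limitation: (i) acceleration stops at $\epsilon^{-5/2}$; (ii) prox-linear methods take $O(\epsilon^{-2})$ steps, but solving their subproblems by gradient methods brings the work back to $\epsilon^{-5/2}$; (iii) solving the subproblems by factorizations or cutting planes makes the cost of each step grow superlinearly with the image size.

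This paper closes the gap, up to one logarithm, for convolutional regularizers on two-dimensional images. Our algorithm has three properties: (i) under the assumptions of [1], with the same notion of $\epsilon$-KKT point and with arbitrary learned updates, it takes $O(\epsilon^{-2})$ preconditioned gradient steps; (ii) it rebuilds the preconditioner only $O(\epsilon^{-3/2})$ times; (iii) for convolutional features, including those of [1], the preconditioner is built in $O(n\epsilon^{-1/2})$ operations and applied in $O(n\log(1/\epsilon))$. The exponents in (ii) and (iii) add up to $2$, so the factorizations fit within the worst-case budget of the gradient steps.

Section 2 discusses earlier work. Section 3 presents the algorithm and proves the two main theorems. Section 4 compares them with lower bounds, and Section 5 concludes.

## 2 Related Work

The problem studied in [1] is

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+r(x),\qquad r(x)=\sum_{i=1}^m\|g_i(x)\|, \tag{1}$$

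where $f$ is a smooth data fidelity term and $g=(g_1,\dots,g_m)$, with $g_i:\mathbb R^n\to\mathbb R^d$, is a smooth feature map. Res-GD applies Nesterov's smoothing [2] to the norms. Later versions decrease the smoothing parameter during the run [3] and accept learned updates by a sufficient decrease test [4]. Our safeguard is a variant of those in [1,4].

Faster methods fall into two groups. The first uses acceleration. The smoothed objective is weakly convex with a modulus independent of $\epsilon$, so accelerated proximal point schemes reach the rate $\epsilon^{-5/2}$ up to logarithms [5,6]. Li, Deng, Hu and Cui [7] obtain $O(\epsilon^{-5/2})$ with a single loop, for a closely related KKT residual. This order is optimal for game stationarity in general nonconvex-concave minimax problems [8,9].

The second group linearizes $g$ and solves a convex subproblem at each step, which takes $O(\epsilon^{-2})$ full Jacobians [10,11]. Zuo, Lin, Liu and Xu [12] count the arithmetic of such a method for a smoothed exact penalty. In our notation, their linear algebra costs $\tilde O(n\,md\,\epsilon^{-5/2})$ with an accelerated subsolver and $\tilde O((n(md)^2+(md)^{3.373})\epsilon^{-2})$ with cutting planes. Table 1 compares these approaches with ours. A *pass* is one evaluation of $f$, $\nabla f$ and $g$ at a point $x$, followed by one product $\nabla g(x)^\top y$.

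**Table 1.** Cost of an $\epsilon$-KKT point, with the smoothness constants and the initial gap fixed. The last column excludes evaluations of $f$ and $\nabla f$.

| Method | Passes, general $g$ | Arithmetic, convolutional $g$ |
|---|---|---|
| Res-GD [1] | $O(\epsilon^{-3})$ | $O(n\epsilon^{-3})$ |
| Accelerated methods [5,6,7] | $O(\epsilon^{-5/2})$ | $O(n\epsilon^{-5/2})$ |
| Smoothed prox-linear, accelerated subsolver [11,12] | $O(md\,\epsilon^{-2})$ | $\tilde O(n\epsilon^{-5/2})$ |
| This paper | $O(\epsilon^{-2}+md\,\epsilon^{-3/2})$ | $O(n\epsilon^{-2}\log(1/\epsilon))$ |

Our tools have their own history. Barrier methods for nonconvex problems are analyzed in [13,14,15], and self-concordant smoothing of convex regularizers in [16]. Hessians are reused over many steps in [17], and [18] saves linear algebra in a first-order barrier method with linear constraints. Nested dissection [19,20] was applied to total variation in [21], at a cost of $O(n^{3/2})$ per factorization. Overlapping Schwarz preconditioners are classical [22], as is the fact that they need no coarse space when the zeroth-order term is large enough [23].

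To our knowledge, two things here are new: the $O(\epsilon^{-3/2})$ bound on the number of metric changes when $g$ is nonlinear and has only a Lipschitz Jacobian, and the resulting bound on total work.

## 3 A Lazily Preconditioned Gradient Descent Type Algorithm

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|p\|_P^2=p^\top Pp$, and $\nabla g(x)\in\mathbb R^{md\times n}$ is the Jacobian. Let $Y=\{y\in\mathbb R^{md}:\|y_i\|\le1\text{ for all }i\}$. Arithmetic is exact, and a square root or logarithm counts as one operation.

### 3.1 Barrier Approximation of the Nonsmooth Regularization

The Hessian of the smoothed norm used in [1] jumps at the smoothing threshold. We need a Hessian that varies slowly, so we replace the quadratic dual perturbation by the barrier $b(y)=-\log(1-\|y\|^2)$. For $\eta>0$ and $z\in\mathbb R^d$, let

$$\varphi(z)=\max_{\|y\|<1}\{\langle y,z\rangle-\eta b(y)\}=\eta\, b^*(z/\eta).$$

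The maximizer solves $z=2\eta y/(1-\|y\|^2)$. With $t(z)=\eta+\sqrt{\eta^2+\|z\|^2}$, this gives

$$\nabla\varphi(z)=\frac{z}{t(z)},\qquad t(z)^2-\|z\|^2=2\eta\,t(z),\qquad \varphi(z)=t(z)-2\eta-\eta\log\frac{t(z)}{2\eta}. \tag{2}$$

Since $\nabla^2b\succeq2I$, we have

$$0\prec\nabla^2\varphi(z)\preceq\frac{1}{2\eta}I. \tag{3}$$

The barrier $b$ is standard self-concordant, and hence so is its conjugate $b^*$ [24, Theorem 2.4.1]. The Hessian estimate for such functions [24, Theorem 2.1.1] reads as follows for $\varphi$. If $\|z'-z\|_{\nabla^2\varphi(z)}\le\gamma\sqrt\eta$ with $\gamma<1$, then

$$(1-\gamma)^2\,\nabla^2\varphi(z)\preceq\nabla^2\varphi(z')\preceq(1-\gamma)^{-2}\,\nabla^2\varphi(z). \tag{4}$$

The difference $\|z\|-\varphi(z)$ is unbounded, which could destroy coercivity. A small dilation corrects this. For $\tau\in(0,1]$, set

$$h=(1+\tau)g,\qquad J=\nabla h,\qquad \Phi(z)=\sum_{i=1}^m\varphi(z_i),\qquad F_\eta=f+\Phi\circ h .$$

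Clearly $0\le\varphi(z)\le\|z\|$. For $z\ne0$, the choice $y=z/((1+\tau)\|z\|)$ gives $\varphi((1+\tau)z)\ge\|z\|-\eta\log(1+1/\tau)$, and this also holds at $z=0$. Therefore

$$F(x)-m\eta\log(1+1/\tau)\le F_\eta(x)\le F(x)+\tau r(x). \tag{5}$$

### 3.2 The Algorithm

The algorithm keeps an *anchor* $a\in\mathbb R^n$ and measures steps in the Gauss–Newton metric at the anchor,

$$P=LI+J(a)^\top WJ(a),\qquad W=\nabla^2\Phi(h(a)). \tag{6}$$

As preconditioner it uses any symmetric matrix $Q$ with

$$\tfrac18P^{-1}\preceq Q\preceq P^{-1}. \tag{7}$$

The choice $Q=P^{-1}$ is always allowed, and Section 3.4 gives a cheaper one. Computing $J(a)$, $P$ and $Q$ at a new anchor is called a *refresh*. The parameters $L,\kappa,\eta,\tau$ are specified in Section 3.3. In terms of them, let

$$\rho=\frac{\sqrt\eta}{4},\qquad \delta=\frac{\epsilon}{400\sqrt L},\qquad K_0=\lceil128\log(1024\kappa)\rceil .$$

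**Algorithm 1 (Lazily preconditioned residual gradient descent).**

1. Set $a=x^0$ and refresh.
2. For $k=0,1,2,\dots$:
   - (a) Compute $\lambda_k=\|\nabla F_\eta(x^k)\|_Q$. If $\lambda_k\le\delta$, go to Step 3.
   - (b) Set $v^{k+1}=x^k-\alpha_kQ\nabla F_\eta(x^k)$, where $\alpha_k=\min\{1/4,\ \rho/(2\lambda_k)\}$.
   - (c) Take any candidate $u^{k+1}\in\mathbb R^n$. Set $x^{k+1}=u^{k+1}$ if
   $$F_\eta(u^{k+1})+\frac\delta2\min\{\|u^{k+1}-v^{k+1}\|_P,\ \rho\}\le F_\eta(v^{k+1}),$$
   and $x^{k+1}=v^{k+1}$ otherwise.
   - (d) If $\|x^{k+1}-a\|_P>\rho/2$, set $a=x^{k+1}$ and refresh.
3. Set $z^0=x^k$. For $j=0,\dots,K_0-1$, set
$$z^{j+1}=z^j-\tfrac14Q\big(\nabla F_\eta(z^j)+2L(z^j-z^0)\big).$$
Output $\hat x=z^{K_0}$.

The candidate $u^{k+1}$ may be the residual update of [1], the output of any trained network, or simply $v^{k+1}$. We do not count the cost of producing it, which is $O(1)$ passes for the update of [1]. The margin in (c) makes an accepted candidate pay for any refresh it causes. Step 3 turns a gradient that is small in the $Q$-norm into one that is small in the Euclidean norm.

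### 3.3 Convergence and Complexity Analysis

We use the four assumptions of [1].

- **(A1)** $g$ is differentiable and $\nabla g$ is $L_g$-Lipschitz.
- **(A2)** $\|\nabla g(x)\|\le M$ for all $x$.
- **(A3)** $f$ is differentiable and $\nabla f$ is $L_f$-Lipschitz.
- **(A4)** $F$ is coercive.

We also keep its stationarity measure, which comes from rewriting (1) as the minimization of $f(x)+\sum_it_i$ subject to $t_i^2\ge\|g_i(x)\|^2$ and $t_i\ge0$.

**Definition 1 ([1]).** A point $x$ is an *$\epsilon$-KKT point* of (1) if there are $t_i\ge\|g_i(x)\|$ and $\mu_i,\nu_i\ge0$ such that

$$\Big\|\nabla f(x)+2\sum_{i=1}^m\mu_i\nabla g_i(x)^\top g_i(x)\Big\|\le\epsilon$$

and, for every $i$,

$$2\mu_it_i+\nu_i=1,\qquad \nu_it_i=0,\qquad \mu_i\big(t_i^2-\|g_i(x)\|^2\big)\le\epsilon .$$

Call $L>0$ *admissible* if $L\ge2L_g$ and, for every $y\in Y$, the map

$$x\mapsto\Gamma(x,y):=\nabla f(x)+J(x)^\top y$$

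is $L$-Lipschitz. Since $\|y\|\le\sqrt m$ on $Y$, every $L\ge L_f+2\sqrt mL_g$ is admissible. Given $\epsilon>0$, we choose $\eta\in(0,\epsilon]$ and an admissible $L\ge\epsilon^2/\eta$, and put

$$\kappa=1+\frac{2M^2}{\eta L},\qquad \tau=\min\Big\{1,\ \frac{\epsilon}{2M\sqrt m},\ \frac{m\epsilon}{r(x^0)}\Big\}. \tag{8}$$

A fraction with zero denominator is read as $+\infty$. The main case is $\eta=\epsilon\le L$.

With these choices $\delta\le\rho/100$, and $J$ is $L$-Lipschitz. By (3), (A2) and (7), for all $\xi\in\mathbb R^n$,

$$LI\preceq P\preceq\kappa LI,\qquad \|\xi\|_{P^{-1}}^2\le8\|\xi\|_Q^2,\qquad \|\xi\|^2\le8\kappa L\|\xi\|_Q^2 . \tag{9}$$

The first lemma shows that the metric at the anchor describes the curvature of $F_\eta$ on a whole ellipsoid of radius $\rho$. It uses no second derivative of $f$ or $g$.

**Lemma 1.** *Let $E=\{x:\|x-a\|_P\le\rho\}$. For all $x,x'\in E$, with $p=x'-x$,*

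$$\tfrac18\|p\|_P^2\le F_\eta(x')-F_\eta(x)-\langle\nabla F_\eta(x),p\rangle+L\|p\|^2\le2\|p\|_P^2 . \tag{10}$$

*Proof.* Let $z\in E$. Then $\|z-a\|^2\le\rho^2/L$ and $\|J(a)(z-a)\|_W\le\rho$. By (3) and the Lipschitz continuity of $J$,

$$\|h(z)-h(a)\|_W\le\rho+\frac{1}{\sqrt{2\eta}}\cdot\frac L2\|z-a\|^2\le\Big(\frac14+\frac{1}{32\sqrt2}\Big)\sqrt\eta\le0.28\sqrt\eta .$$

The matrix $W$ is block diagonal, so (4) applies to each block with $\gamma=0.28$. Since $0.72^2>1/2$,

$$\tfrac12W\preceq\nabla^2\Phi(h(z))\preceq2W .$$

Moreover,

$$\|(J(z)-J(a))p\|_W^2\le\frac{L^2\|z-a\|^2}{2\eta}\|p\|^2\le\frac{L}{32}\|p\|^2 .$$

Put $q(z)=\|J(z)p\|^2_{\nabla^2\Phi(h(z))}$. In any Euclidean norm, $\frac12\|A\|^2-\|B\|^2\le\|A+B\|^2\le2\|A\|^2+2\|B\|^2$. The last two displays therefore give

$$\tfrac14\|J(a)p\|_W^2-\tfrac{L}{64}\|p\|^2\le q(z)\le4\|J(a)p\|_W^2+\tfrac L8\|p\|^2 . \tag{11}$$

For $s\in[0,1]$, let $x_s=x+sp\in E$, $y_s=\nabla\Phi(h(x_s))\in Y$ and $\psi(s)=F_\eta(x_s)$. Then $\psi'(s)=\langle\Gamma(x_s,y_s),p\rangle$, and

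$$\psi'(s')-\psi'(s)=\langle\Gamma(x_{s'},y_s)-\Gamma(x_s,y_s),p\rangle+\langle y_{s'}-y_s,J(x_{s'})p\rangle .$$

The first term has modulus at most $L|s'-s|\|p\|^2$. The curve $y_s$ is continuously differentiable, with derivative $\nabla^2\Phi(h(x_s))J(x_s)p$. Hence $\psi'$ is Lipschitz, and $|\psi''(s)-q(x_s)|\le L\|p\|^2$ for almost every $s$. With (11) and (6), this yields

$$\tfrac14\|p\|_P^2\le\psi''(s)+2L\|p\|^2\le4\|p\|_P^2 .$$

Multiplying by $1-s$ and integrating over $[0,1]$ proves (10). ∎

We record a consequence. Let $H$ be either $F_\eta$ or $F_\eta+L\|\cdot-z^0\|^2$. Let $x\in E$, $\lambda=\|\nabla H(x)\|_Q$, $0\le\alpha\le1/4$ and $x^+=x-\alpha Q\nabla H(x)$. By (7), $QPQ\preceq Q$. Together with the upper bound in (10), this gives

$$\|x^+-x\|_P\le\alpha\lambda,\qquad\text{and}\qquad H(x^+)\le H(x)-\tfrac12\alpha\lambda^2\ \text{ if }x^+\in E. \tag{12}$$

**Lemma 2.** *If $\|z^0-a\|_P\le\rho/2$ and $\|\nabla F_\eta(z^0)\|_Q\le\delta$, then Step 3 returns a point with $\|\nabla F_\eta(\hat x)\|\le\epsilon/2$.*

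*Proof.* Let $G=F_\eta+L\|\cdot-z^0\|^2$ and $G^*=\min_EG$. The middle expression in (10) equals $G(x')-G(x)-\langle\nabla G(x),p\rangle$. Minimizing the resulting lower bound on $G(x')$ over $p$, and using (9), we get

$$G(z)-G^*\le2\|\nabla G(z)\|_{P^{-1}}^2\le16\|\nabla G(z)\|_Q^2\qquad(z\in E). \tag{13}$$

In particular, $G(z^0)-G^*\le16\delta^2$. If $z\in E$ and $G(z)\le G(z^0)$, the same lower bound gives $\frac18\|z-z^0\|_P^2\le\sqrt8\,\delta\|z-z^0\|_P$. Thus

$$\|z-z^0\|_P\le23\delta\le\rho/4 . \tag{14}$$

We show by induction that $z^j\in E$ and $G(z^j)\le G(z^0)$. Assume this for $j$, and put $\ell_j=\|\nabla G(z^j)\|_Q$. By (14), every point within $P$-distance $\rho/4$ of $z^j$ lies in $E$. If $\ell_j>\rho$, then (12) with $\alpha=\rho/(4\ell_j)$ would give a point of $E$ at which $G$ is smaller than $G(z^j)$ by more than $\rho^2/8>16\delta^2$. This is impossible, so $\ell_j\le\rho$. Now (12) with $\alpha=1/4$ gives $z^{j+1}\in E$ and

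$$G(z^{j+1})\le G(z^j)-\ell_j^2/8,$$

which completes the induction.

By this inequality and (13), the gap $G(z^j)-G^*$ contracts by the factor $1-1/128$ at each step, and

$$\ell_j^2\le8\,(G(z^j)-G^*)\le128\,\delta^2e^{-j/128}.$$

By (9) and the choice of $K_0$, $\|\nabla G(\hat x)\|\le\sqrt L\,\delta$. Finally, (14) and $P\succeq LI$ give

$$\|\nabla F_\eta(\hat x)\|\le\sqrt L\,\delta+2L\|\hat x-z^0\|\le47\sqrt L\,\delta\le\epsilon/2 . \qquad ∎$$

We can now state the counterpart of the main theorem of [1].

**Theorem 1.** *Assume (A1)–(A4), and choose the parameters as in (8). The following hold for every $x^0$ and every choice of the candidates $u^k$.*

1. *If the stopping test is omitted, then $\{x^k\}$ is bounded and $F_\eta(x^k)$ decreases to a limit $F_\eta^*$. Every accumulation point $x^*$ satisfies $F_\eta(x^*)=F_\eta^*$ and $\nabla F_\eta(x^*)=0$. Moreover,*
$$\Delta_\eta:=F_\eta(x^0)-F_\eta^*\le F(x^0)-\min F+m\epsilon+m\eta\log(1+1/\tau). \tag{15}$$
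2. *With the stopping test, the algorithm enters Step 3 after $K$ iterations and $K_{\rm ref}$ refreshes, where*
$$K\le\frac{8\Delta_\eta}{\delta^2}=O\Big(\frac{L\Delta_\eta}{\epsilon^2}\Big),\qquad K_{\rm ref}\le1+\frac{4\Delta_\eta}{\delta\rho}=1+O\Big(\frac{\sqrt L\,\Delta_\eta}{\epsilon\sqrt\eta}\Big).$$
*Its output satisfies $\|\nabla F_\eta(\hat x)\|\le\epsilon/2$.*
3. *The output is an $\epsilon$-KKT point of (1). For $\eta=\epsilon$, it is found in $O(L\Delta_\eta\epsilon^{-2}+\log2\kappa)$ steps with $1+O(\sqrt L\,\Delta_\eta\epsilon^{-3/2})$ refreshes.*

*All implied constants are absolute.*

*Proof.* *1.* Step (d) ensures that $\|x^k-a\|_P\le\rho/2$ at the start of every iteration. Since $\alpha_k\lambda_k\le\rho/2$, (12) gives $v^{k+1}\in E$. By (12) and Step (c),

$$F_\eta(x^{k+1})\le F_\eta(v^{k+1})\le F_\eta(x^k)-\tfrac12\alpha_k\lambda_k^2=F_\eta(x^k)-\min\Big\{\frac{\lambda_k^2}{8},\frac{\rho\lambda_k}{4}\Big\}. \tag{16}$$

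By (5) and (A4), $F_\eta$ is coercive. Hence the iterates are bounded and their values converge. Then (16) forces $\lambda_k\to0$, and (9) gives $\nabla F_\eta(x^k)\to0$. The claims about accumulation points follow by continuity. Inequality (15) follows from (5) and $\tau r(x^0)\le m\epsilon$.

*2.* Every completed iteration has $\lambda_k>\delta$. By (16) and $\delta\le\rho$, it decreases $F_\eta$ by at least $\delta^2/8$. This bounds $K$.

To count refreshes, we compare the decrease with the distance travelled. By (12),

$$F_\eta(x^k)-F_\eta(v^{k+1})\ge\frac{\lambda_k}{2}\,\alpha_k\lambda_k\ge\frac\delta2\|v^{k+1}-x^k\|_P .$$

If the candidate is accepted, add the inequality of Step (c) and use the triangle inequality. In either case,

$$F_\eta(x^k)-F_\eta(x^{k+1})\ge\frac\delta2\min\{\|x^{k+1}-x^k\|_P,\ \rho\}. \tag{17}$$

Between two consecutive refreshes, $P$ is fixed, and the iterates move from $a$ to a point at $P$-distance greater than $\rho/2$. The minima in (17) therefore sum to at least $\rho/2$ over these iterations. So $F_\eta$ decreases by at least $\delta\rho/4$, which bounds $K_{\rm ref}$. The claim about $\hat x$ is Lemma 2.

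*3.* With $t(\cdot)$ from (2), set

$$t_i=\frac{t(h_i(\hat x))}{1+\tau},\qquad \mu_i=\frac1{2t_i},\qquad \nu_i=0 .$$

Then $t_i\ge\|g_i(\hat x)\|$, $2\mu_it_i+\nu_i=1$ and $\nu_it_i=0$. By (2),

$$\mu_i\big(t_i^2-\|g_i(\hat x)\|^2\big)=\frac{\eta}{1+\tau}\le\epsilon .$$

The vector $y$ with blocks $y_i=2\mu_ig_i(\hat x)=\nabla\varphi(h_i(\hat x))$ lies in $Y$, and $\nabla F_\eta(\hat x)=\nabla f(\hat x)+(1+\tau)\nabla g(\hat x)^\top y$. Hence

$$\|\nabla f(\hat x)+\nabla g(\hat x)^\top y\|\le\epsilon/2+\tau M\sqrt m\le\epsilon .$$

All conditions of Definition 1 hold. The counts follow from part 2 and $K_0=O(\log2\kappa)$. ∎

**Remark 1.** As in [1], the bounds involve the gap of the smoothed objective. For $\eta=\epsilon$, the right side of (15) tends to $F(x^0)-\min F$ as $\epsilon\to0$. For $\eta=\epsilon/(1+\log(1/\tau))$, it is at most $F(x^0)-\min F+2m\epsilon$. The corresponding bound for the smoothing of [1] is $F(x^0)-\min F+m\epsilon/2$.

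**Remark 2.** For a general $g$, a Jacobian costs at most $md$ passes. Theorem 1 with $\eta=\epsilon$ then gives

$$O\big(L\Delta_\eta\epsilon^{-2}+md\,(1+\sqrt L\,\Delta_\eta\epsilon^{-3/2})+\log2\kappa\big)$$

passes under (A1)–(A4) alone. The leading term as $\epsilon\to0$ involves neither $M$ nor the cost of a Jacobian.

### 3.4 Convolutional Feature Networks

We now account for all the linear algebra when the features are local.

- **(A5)** The unknown $x$ is a rectangular image with $n$ pixels. There are an integer $w\ge1$ and distinct pixels $c_1,\dots,c_m$ such that $g_i$ depends only on the window $\mathcal N_i$ of pixels within $\ell_\infty$-distance $w$ of $c_i$.

No locality is required of $f$, so Fourier, Radon and dense measurements are allowed. The network $g(x)=B\sigma(Ax)$ of [1] consists of three $3\times3$ convolutions and an activation with a bounded Lipschitz derivative. It satisfies (A1), (A2) and (A5) with $w=3$, whatever its weights. In this subsection, implied constants depend only on $w$ and $d$, and do so polynomially.

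**Lemma 3.** *Under (A1)–(A3) and (A5), every $L\ge L_f+2(2w+1)^2L_g$ is admissible. The matrices $J(a)$ and $P$ have $O(n)$ nonzero entries and can be assembled with $d(2w+1)^2$ passes and $O(n)$ operations.*

*Proof.* Each pixel lies in at most $\chi=(2w+1)^2$ windows. For $y\in Y$, the vector $e_i=(\nabla g_i(x)-\nabla g_i(x'))^\top y_i$ is supported in $\mathcal N_i$. It does not change if we make $x'$ agree with $x$ outside $\mathcal N_i$, so $\|e_i\|\le L_g\|(x-x')_{\mathcal N_i}\|$. Hence

$$\Big\|\sum_ie_i\Big\|^2\le\chi\sum_i\|e_i\|^2\le\chi^2L_g^2\|x-x'\|^2,$$

which proves admissibility.

To assemble $J(a)$ we use the grouping device of [25]. Features whose centres agree modulo $2w+1$ in both coordinates have disjoint windows. One product $\nabla g(a)^\top y$ therefore recovers one channel of the Jacobian for all of them. Finally, $P$ is $LI$ plus $m\le n$ matrices, the $i$th of which is supported in $\mathcal N_i\times\mathcal N_i$. ∎

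Factoring $P$ by nested dissection would cost $O(n^{3/2})$. The next lemma shows that it suffices to factor overlapping tiles of side $O(\sqrt\kappa)$. The construction is an additive Schwarz preconditioner [22], and the proof uses a discrete form of the IMS localization formula [26].

**Lemma 4.** *Under (A1)–(A3) and (A5), a matrix $Q$ satisfying (7) can be set up from $P$ in $O(n\sqrt\kappa)$ operations and applied to a vector in $O(n\log2\kappa)$ operations.*

*Proof.* *Construction.* Divide the image into cells of $2w\times2w$ pixels, truncated at the boundary and indexed by $k=(k_1,k_2)\in\mathbb Z^2$. By (A5), $P$ couples two pixels only if their cell indices differ by at most one in each coordinate.

Let $S=2\lceil2\sqrt\kappa\,\rceil$, $\theta_0(s)=\sin(\pi s/S)$ and $\theta_1(s)=\cos(\pi s/S)$. For $j\in\{0,1\}^2$, let $\Theta_j$ be the diagonal matrix that multiplies the pixels of cell $k$ by $\theta_{j_1}(k_1)\theta_{j_2}(k_2)$. Then $\sum_j\Theta_j^2=I$. Let $R_j$ be the restriction to the pixels at which $\Theta_j$ is nonzero. Omitting empty restrictions, define

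$$P_j=R_jPR_j^\top,\qquad Q=\frac14\sum_jR_j^\top P_j^{-1}R_j .$$

*Spectral bounds.* Each $P^{1/2}R_j^\top P_j^{-1}R_jP^{1/2}$ is an orthogonal projection. Hence $Q\preceq P^{-1}$.

For the other bound, consider the order-preserving linear map $\mathcal T(X)=\sum_j\Theta_jX\Theta_j$. It multiplies an entry joining cells $k$ and $k'$ by

$$\cos\frac{\pi(k_1-k_1')}{S}\,\cos\frac{\pi(k_2-k_2')}{S}.$$

For $s\in\{-1,0,1\}$ we have $\cos(\pi s/S)=1-\beta+\beta(-1)^s$, where $\beta=\sin^2(\pi/(2S))$. Let $D_1$ and $D_2$ be the diagonal matrices with entries $(-1)^{k_1}$ and $(-1)^{k_2}$. Then

$$\mathcal T(P)=(1-\beta)^2P+\beta(1-\beta)(D_1PD_1+D_2PD_2)+\beta^2D_1D_2PD_1D_2 .$$

By (9), each orthogonal conjugate of $P$ is at most $\kappa LI\preceq\kappa P$. Also $2\beta\kappa\le\pi^2/32<1/3$, since $S\ge4\sqrt\kappa$. Thus $\mathcal T(P)\preceq(1+2\beta\kappa)P\preceq\frac43P$. Dropping positive semidefinite terms from $\mathcal T(\mathcal T(P))$ gives

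$$\sum_j\Theta_j^2P\Theta_j^2\preceq\mathcal T(\mathcal T(P))\preceq\tfrac{16}{9}P\preceq2P .$$

Given $\xi$, put $p=P^{-1}\xi$. By the Cauchy–Schwarz inequality,

$$\|\xi\|_{P^{-1}}^2=\sum_j\langle R_j\xi,R_j\Theta_j^2p\rangle\le\Big(\sum_j\|R_j\xi\|^2_{P_j^{-1}}\Big)^{1/2}\Big(\sum_j\|\Theta_j^2p\|_P^2\Big)^{1/2}\le2\|\xi\|_Q\cdot\sqrt2\,\|\xi\|_{P^{-1}} .$$

Hence $P^{-1}\preceq8Q$.

*Cost.* Since $S$ is even, $\Theta_j$ vanishes on every $S$th row and every $S$th column of cells. So $P_j$ is block diagonal, with one block for each rectangular tile of at most $(S-1)\times(S-1)$ cells.

We use the nested dissection bound [19,20]: a positive definite matrix whose graph is contained in the nine-point graph of a rectangular grid with $N$ nodes has, after reordering, a Cholesky factor with $O(N\log2N)$ nonzeros, and the ordering and factor can be computed in $O(N^{3/2})$ operations. We apply it to each tile, with cells as nodes and blocks of order at most $4w^2$ as entries.

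For each $j$, the tiles have $N\le S^2$ cells each and at most $n$ cells in total. The factorizations therefore cost $O(nS)$, and the triangular solves that apply $Q$ cost $O(n\log S)$. ∎

**Theorem 2.** *Assume (A1)–(A5). With the preconditioner of Lemma 4, Algorithm 1 returns an $\epsilon$-KKT point of (1) using*

$$O\Big(\frac{L\Delta_\eta}{\epsilon^2}+\log2\kappa\Big)\ \text{ passes}\qquad\text{and}\qquad O\Big(n\Big[\frac{L\Delta_\eta\log2\kappa}{\epsilon^2}+\frac{M\Delta_\eta}{\epsilon\eta}+\sqrt\kappa\Big]\Big)\ \text{ further operations.}$$

*In particular, let $L=L_f+2(2w+1)^2L_g$ and $\eta=\epsilon\le L$. As $\epsilon\to0$, the counts are*

$$O(\epsilon^{-2})\qquad\text{and}\qquad O\big(n\,\epsilon^{-2}\log(1/\epsilon)\big),$$

*with constants that depend only on $L_f$, $L_g$, $M$, $w$, $d$ and a bound on $\Delta_\eta$.*

*Proof.* By Lemmas 3 and 4, each step of the algorithm costs $O(1)$ passes and $O(n\log2\kappa)$ operations, apart from refreshes. Each refresh costs $O(1)$ passes and $O(n\sqrt\kappa)$ operations. Since $K_{\rm ref}\le K+1$, the number of passes is $O(K+K_0)$, which Theorem 1 bounds as claimed.

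The number of operations is $O\big(n[(K+K_0)\log2\kappa+K_{\rm ref}\sqrt\kappa]\big)$. Here $K_0\log2\kappa=O(\sqrt\kappa)$. Using $\sqrt\kappa\le1+\sqrt2M/\sqrt{\eta L}$ and $\epsilon^2\le L\eta$, we also have

$$(K_{\rm ref}-1)\sqrt\kappa=O\Big(\frac{\sqrt L\,\Delta_\eta}{\epsilon\sqrt\eta}+\frac{M\Delta_\eta}{\epsilon\eta}\Big)=O\Big(\frac{L\Delta_\eta}{\epsilon^2}+\frac{M\Delta_\eta}{\epsilon\eta}\Big).$$

Together with the bound on $K$, this proves the theorem. ∎

For a convolutional network of fixed architecture, the part of a pass that involves $g$ costs $O(n)$. The second count then covers everything except the evaluations of $f$ and $\nabla f$.

## 4 Comparison with Lower Bounds

**The exponent $2$ is optimal.** For $g\equiv0$, Definition 1 reduces to $\|\nabla f(x)\|\le\epsilon$. Carmon, Duchi, Hinder and Sidford [27] proved that for every deterministic method there is a function $f$, in sufficiently high dimension, with $L_f$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, on which the method needs $\Omega(L_f\Delta\epsilon^{-2})$ evaluations to find such a point. So the leading term of the pass count in Theorem 2 cannot be improved uniformly in $n$. If reading a gradient costs $n$ operations, the operation count is optimal in the same sense, up to the logarithm.

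**Locality does not help ordinary gradient schemes.** Following [27], call a method *zero-respecting* if it meets two conditions:

- each of its query points, and its output, is supported in the union of the supports of the vectors $\nabla f(x)$ and $\nabla g(x)^\top y$ computed so far;
- each of its dual vectors $y$ is supported on the features $i$ for which some computed value $g_i(x)$ is nonzero.

Res-GD and its usual accelerated and primal-dual variants are zero-respecting when started at zero. Algorithm 1 is not, because it probes the Jacobian.

The next proposition adapts the chain of [27], stretched as in [8,28]. The exponent $5/2$ is a known barrier [8,9]. We include the proof to show that it persists for local features and for Definition 1.

**Proposition 1.** *Fix $L_f,M,\Delta>0$. For every sufficiently small $\epsilon$ there is an instance with linear $g$ that satisfies (A1)–(A3) and (A5) with $w=d=1$, has $g(0)=0$ and $f(0)-\inf f\le\Delta$, and on which every zero-respecting method needs $\Omega(M\sqrt{L_f}\,\Delta\,\epsilon^{-5/2})$ passes to find an $\epsilon$-KKT point.*

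*Proof.* Let $\Psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\Lambda(u)=5(\frac\pi2+\arctan u)$ and

$$\omega(v,u)=\Psi(-v)\Lambda(-u)-\Psi(v)\Lambda(u).$$

Both partial derivatives of $\omega$ are nonpositive, and both vanish at $v=0$. Also $\partial_u\omega\le-1$ when $|v|\ge1$ and $|u|\le2$. Let $C\ge1$ bound $|\omega|$, $\|\nabla\omega\|$ and $\|\nabla^2\omega\|$, and set

$$\varsigma=\frac{2C\epsilon}{L_f},\qquad T=\Big\lfloor\frac{L_f\Delta}{8C^2\epsilon^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{M}{8\sqrt{L_f\epsilon}}\Big\rfloor .$$

Take $\epsilon$ so small that $T,N\ge1$ and $12C\epsilon\sqrt N/M\le1/2$.

The image is one row of $T$ segments, each with $3N$ pixels. Let $U_j$ and $V_j$ be the sums of the first $N$ and the last $N$ pixels of segment $j$, each divided by $\varsigma\sqrt N$, and put $V_0=1$. Define

$$f(x)=2\epsilon\varsigma\sum_{j=1}^T\omega(V_{j-1},U_j),\qquad g_i(x)=\frac M2(x_i-x_{i+1}),$$

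except that $g_i\equiv0$ when $i$ is the last pixel of a segment. Then $\|\nabla g\|\le M$, $\|\nabla^2f\|\le2C\epsilon/\varsigma=L_f$, and $f(0)-\inf f\le4C\epsilon\varsigma T\le\Delta$.

We claim that $V_T\ne0$ at every $\epsilon$-KKT point $x$. Suppose otherwise, and let $j\ge1$ be the first index with $|V_j|<1$. Put $\zeta_i=2\mu_ig_i(x)$ and $e=\nabla f(x)+\nabla g^\top\zeta$, so that $\|e\|\le\epsilon$. Summing the entries of $e$ from the start of segment $j$ to a pixel $i$ in it gives

$$|\zeta_i|\le\frac2M\big(\sqrt{3N}\,\epsilon+4C\epsilon\sqrt N\big)\le\frac{12C\epsilon\sqrt N}{M}\le\frac12 .$$

If $t_i>0$, Definition 1 gives $\zeta_i=g_i(x)/t_i$ and $t_i(1-\zeta_i^2)\le2\epsilon$. If $t_i=0$, then $g_i(x)=0$. In both cases $|g_i(x)|\le\frac83\epsilon|\zeta_i|$. Adjacent pixels of segment $j$ therefore differ by at most $64C\epsilon^2\sqrt N/M^2$, and

$$|U_j-V_j|\le\frac{2N^2}{\varsigma\sqrt N}\cdot\frac{64C\epsilon^2\sqrt N}{M^2}=\frac{64L_f\epsilon N^2}{M^2}\le1 .$$

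Thus $|U_j|\le2$, while $|V_{j-1}|\ge1$. Over segment $j$, the entries of $\nabla f(x)$ then sum to at most $-2\epsilon\sqrt N$, and those of $\nabla g^\top\zeta$ sum to zero. But the entries of $e$ sum to at least $-\epsilon\sqrt{3N}$. This contradiction proves the claim.

Finally, let $i^*$ be the last pixel that a zero-respecting method has reached. Suppose it is not beyond the middle third of segment $j$. Then $V_j=\dots=V_T=0$ at the next query, so $\nabla f$ vanishes beyond the first third of segment $j$. Also $\nabla g^\top y$ vanishes beyond $i^*+1$. Each pixel of each middle third therefore costs a separate pass, and $V_T=0$ during the first $NT$ passes. ∎

On this instance $\Delta_\eta\le\Delta$ for $x^0=0$, because $\varphi\ge0=\varphi(0)$. Both hard instances of this section can be made to satisfy (A4) against a given deterministic method. Add $\frac{L_f}2(\|x\|-R)_+^2$ to $f$, with $R$ larger than the norms of the finitely many points that the method visits within the stated budget. This at most doubles $L_f$, does not increase the gap, and leaves the run unchanged. So for fixed constants, Algorithm 1 saves a factor of order $\epsilon^{-1/2}$ in worst-case passes over every deterministic zero-respecting method, on the same problem class.

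## 5 Concluding Remarks

Under the assumptions of [1], a lazily updated barrier metric gives an $\epsilon$-KKT point in $O(\epsilon^{-2})$ gradient steps and $O(\epsilon^{-3/2})$ refreshes, while leaving the learned update unrestricted. For convolutional regularizers on images, the total work is within one logarithm of that of gradient descent on a smooth problem.

The results have limits. The algorithm needs bounds on $L_f$, $L_g$ and $M$, as does the step size rule of [1]. We have not optimized the numerical constants or tested the method experimentally. The operation count of Theorem 2 relies on two-dimensional nested dissection. For three-dimensional volumes Theorem 1 still applies, but the factors have more fill, and we do not know whether $\tilde O(n\epsilon^{-2})$ operations suffice.
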